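\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title[The semicircular law for all principal submatrices]{On the semicircular law for all large principal submatrices of random quaternion matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an $n\times n$ quaternion self-dual Hermitian matrix with independent centered entries, of variance one off the diagonal and of bounded variance on it. Yin, Bai and Hu proved the semicircular law for this matrix under Lindeberg's condition. We find necessary and sufficient conditions for the law to hold simultaneously for all principal submatrices of order at least $k=k_n\to\infty$. They are $\log n=o(k)$, a uniform Lindeberg condition, and an upper bound on trimmed sums of squares of the entries. Neither identical distribution nor higher moments are assumed. In particular, the hypotheses of Yin, Bai and Hu already give the simultaneous law for some $k=o(n)$. For identically distributed entries we make the criterion explicit in terms of the entry distribution. The main tool is a coupling of an arbitrarily selected submatrix with one found by exploring $O(k)$ indices sequentially.
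\end{abstract}
\maketitle

\section{Introduction and main results}

The empirical spectral distribution (ESD) of a Hermitian matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_m$ is
\[
F^A(x)=\frac1m\sum_{i=1}^m I(\lambda_i\le x).
\]
Let $F$ be the semicircular distribution function, with density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$. Wigner \cite{W} obtained $F$ as the limit of the ESDs of normalized random sign matrices. Pastur \cite{P} extended this to independent standardized entries under Lindeberg's condition, and the converse is stated by Girko \cite[Theorem 9.4.1]{G}. Chin \cite{Chin} characterized convergence to $F$ for unequal variances under Lindeberg-type assumptions. With more moments the law also holds on short spectral intervals; see \cite{A,GNT}.

For quaternion self-dual Hermitian matrices, the semicircular law under Lindeberg's condition is the main theorem of Yin, Bai and Hu \cite{YBH}. Rates of convergence and extreme eigenvalues were then studied in \cite{YB,YBH2} under stronger moment assumptions.

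These results describe one matrix for each $n$. We ask when the law holds for \emph{every} principal submatrix of order at least $k$, so that the submatrix may be chosen after inspecting the entries. Chatterjee and Ledoux \cite{CL} showed that \emph{most} principal submatrices of a given large order have nearly the same ESD. The extreme eigenvalues over all principal submatrices are studied in \cite{CJL,HKF,DJPY}. For bounded or Gaussian entries, concentration \cite{GZ} and a union bound show that $\log n=o(k)$ suffices for our question. The large deviation principle of \cite{BC} can be used in the same way for regular stretched exponential tails. We know of no earlier criterion for general entries, even in the real case. Here we give one in the full setting of \cite{YBH}.

We first fix notation. The norm of a quaternion $x$ is $|x|$. A quaternion matrix $A$ of order $m$ is self-dual Hermitian if $a_{ji}=\bar a_{ij}$. Its complex representation is a Hermitian matrix of order $2m$ whose eigenvalues come in equal pairs. The eigenvalues $\lambda_1,\dots,\lambda_m$ of $A$ are obtained by keeping one from each pair, and rank and trace refer to these. We write $\|A\|=\max_i|\lambda_i|$ and
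\[
\|A\|_2^2=\sum_{i,j}|a_{ij}|^2=\sum_i\lambda_i^2 .
\]
The principal submatrix indexed by $S$ is $A_S$, and a $k$-set is a subset of $\{1,\dots,n\}$ with $k$ elements.

Throughout, $X=X_n=(x_{ij})$ is a self-dual Hermitian matrix of order $n$. Its entries with $i\le j$ are independent, their laws may depend on $i$, $j$ and $n$, and for a constant $M$,
\begin{equation}\label{standing}
\E x_{ij}=0\quad(i\le j),\qquad \E|x_{ij}|^2=1\quad(i<j),\qquad \E x_{ii}^2\le M .
\end{equation}
Given integers $k=k_n\le n$ with $k\to\infty$, put
\begin{align*}
\Delta_n(m)&=\max_{|S|=m}\ \sup_x\big|F^{X_S/\sqrt m}(x)-F(x)\big|,\\
\Lambda_n(\eta)&=\max_{|S|=k}\ \frac1{k^2}\sum_{i\ne j\in S}\E|x_{ij}|^2I(|x_{ij}|>\eta\sqrt k).
\end{align*}

\begin{theorem}\label{th1}
Assume \eqref{standing}, and let $k\le n$, $k\to\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] $\max_{k\le m\le n}\Delta_n(m)\to0$ almost surely.
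\item[(b)] $\Delta_n(k)\to0$ in probability.
\item[(c)] The following three conditions hold.
\begin{itemize}
\item[(C1)] $\log n=o(k)$.
\item[(C2)] $\Lambda_n(\eta)\to0$ for every $\eta>0$.
\item[(C3)] For every $\delta\in(0,1)$, with probability tending to one, every $k$-set $S$ contains a set $T$ such that
\begin{equation}\label{trim}
|T|\ge(1-\delta)k,\qquad \sum_{i,j\in T}|x_{ij}|^2\le(1+\delta)k^2 .
\end{equation}
\end{itemize}
\end{itemize}
\end{theorem}

Thus the simultaneous law depends only on the distributions of the moduli $|x_{ij}|$. Given (C1) and (C2), it can fail only if some submatrix has too large a sum of squares. The next theorem gives deterministic conditions for (C3). Let
\[
B_n(\lambda,\eta)=\max_{|S|=k}\ \frac1{k^2}\sum_{i\ne j\in S}\E|x_{ij}|^2\Big(\big(\tfrac nk\big)^{\lambda|x_{ij}|^2/k}-1\Big)I(|x_{ij}|\le\eta\sqrt k).
\]

\begin{theorem}\label{th2}
In the setting of Theorem \ref{th1}, statement {\rm(a)} follows from {\rm(C1)}, {\rm(C2)} and
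\begin{itemize}
\item[(D1)] $\sum_{1\le i\le j\le n}\P(|x_{ij}|>\eta\sqrt k)=o(k)$ for every $\eta>0$;
\item[(D2)] $\lim_{\eta\downarrow0}\limsup_{n\to\infty}B_n(\lambda,\eta)=0$ for every $\lambda>0$.
\end{itemize}
If for each $n$ the entries above the diagonal are identically distributed, and so are the diagonal entries, then these four conditions are also necessary.
\end{theorem}

\begin{corollary}\label{cor1}
Under \eqref{standing}, the following are equivalent.
\begin{itemize}
\item[(1)] $n^{-2}\sum_{i,j}\E|x_{ij}|^2I(|x_{ij}|\ge\eta\sqrt n)\to0$ for every $\eta>0$.
\item[(2)] $F^{X/\sqrt n}\to F$ almost surely.
\item[(3)] There is a sequence $k=o(n)$ such that $\max_{k\le m\le n}\Delta_n(m)\to0$ almost surely.
\end{itemize}
\end{corollary}

The main theorem of \cite{YBH} is the implication (1)$\Rightarrow$(2). For a fixed entry distribution we obtain the following exact thresholds.

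\begin{corollary}\label{cor2}
Let the entries above the diagonal be copies of a fixed quaternion variable $\xi$ with $\E\xi=0$ and $\E|\xi|^2=1$. Let the diagonal entries be copies of a fixed real multiple, possibly zero, of $\Re\xi$.
\begin{itemize}
\item[(1)] For $p>2$ and $k=\lceil n^{4/(p+2)}\rceil$, {\rm(a)} holds if and only if $t^p\,\P(|\xi|>t)\to0$ as $t\to\infty$.
\item[(2)] For $0<\alpha<2$ and $k=\lceil(\log n)^{2/\alpha}\rceil$, {\rm(a)} holds if and only if $t^{-\alpha}\log\P(|\xi|>t)\to-\infty$.
\item[(3)] Statement {\rm(a)} holds for every sequence $k\le n$ with $\log n=o(k)$ if and only if $\E e^{c|\xi|^2}<\infty$ for some $c>0$.
\end{itemize}
\end{corollary}

\begin{remark}
The four components of an entry may be dependent or degenerate. All the results therefore include real symmetric and complex Hermitian matrices. The almost sure statements hold for any joint realization of the $X_n$.
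\end{remark}

Section 2 develops the main tools. Theorem \ref{th1} is proved in Section 3, and Theorem \ref{th2} and the corollaries in Section 4. Section 5 collects auxiliary lemmas.

\section{The main tools}

Call a sequence of random matrices $A$ of order $k$ \emph{semicircular} if $\sup_x|F^A(x)-F(x)|\to0$ in probability. By Lemma \ref{perturb}, this property survives the addition of a self-dual Hermitian matrix $Q$ with rank $o_P(k)$ or with $\|Q\|_2^2=o_P(k)$. Since $F$ has second moment one, it implies
\begin{equation}\label{lsc}
\|A\|_2^2\ge k-o_P(k).
\end{equation}
When we compare $A_T$ with $A_S$ for $T\subset S$, we pad $A_T$ with zeros. For a pair $e=\{i,j\}$ with $i<j$ we write $x_e=x_{ij}$. Let $\mathcal E(\delta)$ be the event in (C3). That condition is equivalent to $\P(\mathcal E(\delta_n))\to1$ for some sequence $\delta_n\to0$.

Our first lemma removes the trimming from (C3) when the row sums are under control.

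\begin{lemma}\label{untrim}
Assume {\rm(C3)}. On any extension of the probability space, let $S$ be a random $k$-set and let $y_{ij}=y_{ji}$ be random variables with $0\le y_{ij}\le|x_{ij}|^2$. Put $r_i=\sum_{j\in S}y_{ij}$. If $\E\sum_{i\in S}r_i^2=O(k^3)$, then
\[
\E\Big(\sum_{i,j\in S}y_{ij}-k^2\Big)_+=o(k^2).
\]
\end{lemma}

\begin{proof}
Let $r=(\sum_{i\in S}r_i^2)^{1/2}$. By Cauchy--Schwarz, $\sum_{i,j\in S}y_{ij}$ is always at most $\sqrt k\,r$. On $\mathcal E(\delta_n)$ it is at most $(1+\delta_n)k^2+2\sqrt{\delta_nk}\,r$. The expectation is therefore at most $Ck^2(\delta_n^{1/2}+\P(\mathcal E(\delta_n)^c)^{1/2})$.
\end{proof}

The second lemma treats indices that are chosen one at a time, each before its own row is seen. The proof is a row-wise Lindeberg replacement; compare \cite{Ch}.

\begin{lemma}\label{online}
Assume {\rm(C2)}. Let $U$ and $\omega_e$, where $e$ runs over all pairs, be independent random elements. Let $X^\circ$ be self-dual Hermitian with zero diagonal, where $x_e^\circ$ is a function of $\omega_e$ and has the law of $x_e$. Let $k\le N\le Kk$ with $K$ fixed. Suppose that $v_1,\dots,v_N$ are distinct indices and that each $v_{a+1}$ is a function of $U$ and $(\omega_{\{v_b,v_c\}})_{b<c\le a}$. Then
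\[
\max_{J\subset\{v_1,\dots,v_N\},\ |J|=k}\ \sup_x\big|F^{X_J^\circ/\sqrt k}(x)-F(x)\big|\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Fix $z$ with $\Im z>0$ and positions $a_1<\dots<a_k\le N$, and put $u_p=v_{a_p}$. Take an independent real symmetric matrix of order $k$ with zero diagonal and independent uniform signs above it. Let $Y^{(p)}$ be obtained by replacing its $(i,j)$ entry by $x^\circ_{u_iu_j}$ for all $i,j\le p$. Let $f_p$ be the average over the signs of $\tr(Y^{(p)}/\sqrt k-z)^{-1}$. By Wigner's theorem, the deterministic number $f_0/k$ tends to the Stieltjes transform of $F$. Moreover, $f_k/k$ is the Stieltjes transform of $F^{X_J^\circ/\sqrt k}$ for $J=\{u_1,\dots,u_k\}$.

Let $\mathcal F_{p-1}$ be generated by $U$ and $(\omega_{\{v_b,v_c\}})_{b<c<a_p}$. It determines $u_1,\dots,u_p$ and $f_0,\dots,f_{p-1}$. Given $\mathcal F_{p-1}$, the entries $x^\circ_{u_iu_p}$, $i<p$, have not been examined, so they are independent with their original laws. Put
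\[
\ell_p=\frac1k\sum_{i<p}\E\big[|x^\circ_{u_iu_p}|^2I(|x^\circ_{u_iu_p}|>\eta\sqrt k)\,\big|\,\mathcal F_{p-1}\big].
\]
Then $\sum_p\ell_p\le k\Lambda_n(\eta)$. The matrices $Y^{(p)}$ and $Y^{(p-1)}$ differ only in row and column $p$. For $k>\eta^{-2}$, Lemma \ref{schur} applied to both gives
\[
|f_p-f_{p-1}|\le2/\Im z,\qquad \E\big[|f_p-f_{p-1}|\,\big|\,\mathcal F_{p-1}\big]\le C_z(\eta+\ell_p).
\]
Hence $\E[e^{\theta|f_p-f_{p-1}|}\mid\mathcal F_{p-1}]\le\exp(C_{\theta,z}(\eta+\ell_p))$ for every $\theta>0$. The resulting exponential supermartingale yields
\[
\E e^{\theta|f_k-f_0|}\le\exp\big(C_{\theta,z}k(\eta+\Lambda_n(\eta))\big)\le e^k
\]
if $\eta$ is small and $n$ is large. Taking $\theta=(K+2)/\eps$, we get $\P(|f_k-f_0|>\eps k)\le e^{-(K+1)k}$.

There are at most $2^{Kk}$ choices of positions. So for each $z$ the Stieltjes transforms converge in probability, uniformly in $J$. Apply this to the set $J$ that attains the maximum, and use the continuity of $F$.
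\end{proof}

The next lemma is the central one. It allows the index set to depend on $X$ in any way.

\begin{lemma}\label{key}
Assume {\rm(C1)--(C3)}, and let the $k$-set $S$ be a function of $X$. On an extension of the probability space there is a self-dual Hermitian matrix $Z$, with $z_{ij}\in\{0,x_{ij}\}$ for all $i,j$, such that $Z_S/\sqrt k$ is semicircular.
\end{lemma}

We reveal $S$ gradually through noisy observations, starting at the scale of the largest entries. If these predicted $S$ badly, we could build a copy of $X$ that violates (C3). Good prediction means that the observations carry little information, and this permits a coupling with the situation of Lemma \ref{online}. The passage from information to a coupling is Marton's method \cite{M}. Links between suprema of processes, posterior error and information also underlie the Bayesian proofs of the majorizing measure and Bernoulli theorems \cite{Z,LZ}. A coupling for adaptively selected Gaussian columns appears in \cite{MB}.

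\begin{proof}
Let $R=(k/\log n)^{1/4}$, which tends to infinity by (C1). We take $n$ large throughout.

\medskip\noindent\textbf{Step 1: Decomposition into layers.}
Put $b_l=2^{1-l}\sqrt k$ for $1\le l\le L$, where $L$ is defined by $R\le b_L<2R$. Put $b_0=\infty$ and $b_{L+1}=0$. For $0\le l\le L$, let $\nu_{e,l}$ be the conditional law of $x_eI(|x_e|>b_{l+1})$ given $|x_e|\le b_l$.

Take independent \emph{layers} $\xi_{e,l}$ with laws $\nu_{e,l}$. The probability that $\xi_{e,0},\dots,\xi_{e,l-1}$ all vanish is $\P(|x_e|\le b_l)$. So the first nonzero layer, or $0$ if there is none, has the law of $x_e$. We realize $x_e$ in this way. Let $\boldsymbol\xi$ consist of all the layers and the diagonal of $X$.

Write $q_{e,l}=\P(\xi_{e,l}\ne0)$ and $\sigma_{e,l}=\E|\xi_{e,l}|^2$. Since $\P(|x_e|>b_L)\le R^{-2}\le1/4$,
\begin{gather}
\E|x_e|^2I(|x_e|\le\sqrt k)\le\sum_{l\ge1}\sigma_{e,l}\le2,\qquad \sigma_{e,0}\le2\E|x_e|^2I(|x_e|>\sqrt k),\label{lay1}\\
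\sum_{l<L}q_{e,l}\le2R^{-2}\le\frac12,\qquad b_l^2q_{e,l}\le4\sigma_{e,l}\quad(1\le l<L).\label{lay2}
\end{gather}
Order the indices $(e,l)$ by increasing $l$, and in a fixed way within each level.

\medskip\noindent\textbf{Step 2: Noisy observations of $S$.}
Let $\chi_e=I(e\subset S)$. Using independent uniform variables $u_{e,l}$ on $[0,1]$, define bits $o_{e,l}$, $1\le l<L$, successively by
\[
\pi_{e,l}=\E[\chi_e\mid\text{the earlier bits}],\qquad o_{e,l}=I\big(u_{e,l}\le q_{e,l}(1+\chi_e-\pi_{e,l})\big).
\]
Given the earlier bits alone, $o_{e,l}=1$ with probability $q_{e,l}$. The bits are therefore independent Bernoulli variables. Put
\[
d_{e,l}=\E(\chi_e-\pi_{e,l})^2=\E\chi_e(1-\pi_{e,l})\quad(1\le l<L),\qquad d_{e,L}=0 .
\]
We claim that
\begin{equation}\label{D}
D:=\sum_e\sum_{l\ge1}\sigma_{e,l}d_{e,l}=o(k^2).
\end{equation}

For $1\le l<L$, take new independent variables $\zeta_{e,l}$ with the law $\nu_{e,l}$ conditioned to be nonzero (take $\zeta_{e,l}=0$ if $q_{e,l}=0$). Set
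\[
\tilde\xi_{e,l}=o_{e,l}\zeta_{e,l},\qquad \xi^+_{e,l}=I(u_{e,l}\le2q_{e,l})\zeta_{e,l}.
\]
For $l=0$ and $l=L$, let $\tilde\xi_{e,l}=\xi^+_{e,l}$ be a new sample from $\nu_{e,l}$. The layers $\tilde\xi_{e,l}$ and a new diagonal define a matrix $\widetilde X$ with the law of $X$. The variables $\xi^+_{e,l}$ dominate the $\tilde\xi_{e,l}$ in modulus, and they are independent of each other and of $S$.

Let $y_e=|\tilde x_e|^2I(|\tilde x_e|\le\sqrt k)$ and $y_{ii}=0$. Then
\[
\sum_{l\ge1}|\tilde\xi_{e,l}|^2-\sum_{l\ge1}|\xi^+_{e,l}|^2\sum_{j<l}I(\xi^+_{e,j}\ne0)\ \le\ y_e\ \le\ \sum_{l\ge1}|\xi^+_{e,l}|^2 .
\]
Given $S$, each row sum of $y$ over $S$ is thus bounded by a sum of independent variables in $[0,k]$ with total mean at most $4k$. Its second moment is at most $20k^2$. Lemma \ref{untrim}, applied to $\widetilde X$, gives $\E\sum_{e\subset S}y_e\le k^2/2+o(k^2)$.

On the other hand, $\E\chi_e|\tilde\xi_{e,l}|^2=\sigma_{e,l}(\E\chi_e+d_{e,l})$, and the subtracted term above has mean at most $16R^{-2}$. By \eqref{lay1},
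\[
\E\sum_{e\subset S}y_e\ge\binom k2-\frac{k^2}2\Lambda_n(1)+D-8k^2R^{-2}.
\]
This proves \eqref{D}.

\medskip\noindent\textbf{Step 3: Information and prediction.}
Let $O_l=(o_{e,l})_e$ for $1\le l<L$, and let $O_L=S$. Write $O_{\le l}=(O_1,\dots,O_l)$, and let $\mathcal I_l$ be the mutual information between $\boldsymbol\xi$ and $O_{\le l}$. The relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(q)$ is at most $(p-q)^2/(q(1-q))$. The chain rule therefore gives
\[
\mathcal I_l\le2\sum_{j=1}^l\sum_eq_{e,j}d_{e,j}\qquad(l<L).
\]
The observations depend on $\boldsymbol\xi$ only through $S$, so $\mathcal I_L\le\log\binom nk\le k\log n$. Using $\sum_{l\ge j}b_l^2\le\frac43b_j^2$ and \eqref{lay2}, we obtain
\begin{equation}\label{info}
\sum_{l=1}^Lb_l^2\,\mathcal I_l\le11D+4R^2k\log n=o(k^2).
\end{equation}

For $1\le l\le L$ define the predicted pairs and indices by
\[
\Gamma_l=\{e:\P(e\subset S\mid O_{\le l})\ge\tfrac12\},\qquad V_l=\{i:\P(i\in S\mid O_{\le l})\ge\tfrac12\}.
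\]
Every pair in $\Gamma_l$ lies in $V_l$, and $V_L=S$. By Markov's inequality,
\begin{equation}\label{predict}
\P(e\in\Gamma_l)\le2\E\chi_e,\qquad \P(e\subset S,\ e\notin\Gamma_l)\le4\E\big(\chi_e-\E[\chi_e\mid O_{\le l}]\big)^2\le4d_{e,l}.
\end{equation}
Let $V=\bigcup_lV_l$. Doob's maximal inequality gives $\P(i\in V)\le2\P(i\in S)$. Hence
\begin{equation}\label{doob}
S\subset V,\qquad \E|V|\le2k .
\end{equation}

\medskip\noindent\textbf{Step 4: The coupling.}
For $l\ge1$, let $\mu_{e,l}$ be the conditional law of $\xi_{e,l}$ given $O_{\le l}$ and all layers preceding $(e,l)$. The layers are independent, so the chain rule gives
\begin{equation}\label{chain}
\sum_e\E\KL(\mu_{e,l}\|\nu_{e,l})\le\mathcal I_l ,
\end{equation}
where $\KL$ denotes relative entropy. For $e\in\Gamma_l$, generate $\xi^\circ_{e,l}$ from $\xi_{e,l}$ and new randomness by the maximal coupling of $\mu_{e,l}$ with $\nu_{e,l}$. Take all other $\xi^\circ_{e,l}$, including those with $l=0$, from an independent copy of the layers. Let $X^\circ$ be the matrix with these layers and zero diagonal.

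Put $\Xi_l=(\xi^\circ_{e,l})_{e\in\Gamma_l}$. For $e\in\Gamma_l$, the variable $\xi^\circ_{e,l}$ has law $\nu_{e,l}$ given $O_{\le l}$, the preceding layers of $X$, and the randomness used in the preceding couplings. It follows that, given $O_{\le l}$ and $\Xi_1,\dots,\Xi_{l-1}$, the vector $\Xi_l$ has law $\bigotimes_{e\in\Gamma_l}\nu_{e,l}$.

The joint law of $O_{\le L}$ and $(\xi^\circ_{e,l})$ can therefore also be generated as follows. First sample all the $\xi^\circ_{e,l}$ independently, along with independent uniform variables $U=(U_1,\dots,U_L)$. Then, for $l=1,\dots,L$, use $U_l$ to draw $O_l$ from its conditional law given $(O_j,\Xi_j)_{j<l}$, and read $\Xi_l$ from the sampled array. The successive conditional laws agree in the two constructions. In both, the unread layers have their product law given the whole history.

In the second construction put $\omega_e=(\xi^\circ_{e,l})_l$. Then $V_l$ is determined by $U$ and the $\omega_e$ with $e\subset V_1\cup\dots\cup V_{l-1}$. List the elements of $V_1$, then those of $V_2\setminus V_1$, and so on, and finally the indices outside $V$. For any fixed integer $K$, the first $\min(n,Kk)$ terms of this list satisfy the hypothesis of Lemma \ref{online}. By \eqref{doob} they contain $S=O_L$ with probability at least $1-2/K$. Since $K$ is arbitrary,
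\begin{equation}\label{circ}
X_S^\circ/\sqrt k\ \text{ is semicircular.}
\end{equation}
This statement involves only the joint law of $S$ and $X^\circ$, so it holds in the original coupling.

\medskip\noindent\textbf{Step 5: The error of the coupling.}
Let $Z$ have zero diagonal and $z_e=x_e^\circ I(x^\circ_e=x_e)$. By considering the first nonzero layer of $x^\circ_e$, we see that
\begin{align*}
|x_e^\circ-z_e|^2\le{}&|\xi^\circ_{e,0}|^2+\sum_{l\ge1}|\xi^\circ_{e,l}|^2I(e\notin\Gamma_l)
+\sum_{l\ge1}|\xi^\circ_{e,l}|^2I(e\in\Gamma_l,\ \xi^\circ_{e,l}\ne\xi_{e,l})\\
&+\sum_{l\ge1}|\xi_{e,l}|^2I(\xi_{e,j}\ne0\text{ for some }j<l).
\end{align*}
Sum over $e\subset S$, take expectations, and call the four resulting terms $J_1,\dots,J_4$.

The first two use only the independent copy of the layers. By \eqref{lay1} and \eqref{predict}, $J_1\le k^2\Lambda_n(1)$ and $J_2\le4D$.

For $J_3$ we use Lemma \ref{couple}, the bound $\int|x|^4d\nu_{e,l}\le b_l^2\sigma_{e,l}$, Cauchy--Schwarz and \eqref{chain}:
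\[
J_3\le2\Big(\sum_e\sum_{l\ge1}\sigma_{e,l}\P(e\in\Gamma_l)\Big)^{1/2}\Big(\sum_{l\ge1}b_l^2\,\mathcal I_l\Big)^{1/2}.
\]
The first sum is at most $2k^2$ by \eqref{lay1} and \eqref{predict}. So $J_3=o(k^2)$ by \eqref{info}.

Given $X$, the layers of $x_e$ after its first nonzero one keep their original laws. As $S$ is a function of $X$, this gives $J_4\le2\E\#\{e\subset S:|x_e|>R\}$. This count is always at most $k^2$, and on $\mathcal E(\delta_n)$ it is at most $(\delta_n+R^{-2})k^2$. So $J_4=o(k^2)$.

Thus $\E\|X_S^\circ-Z_S\|_2^2=o(k^2)$, and the lemma follows from \eqref{circ}.
\end{proof}

\section{Proof of Theorem \ref{th1}}

Clearly (a) implies (b). We prove (c)$\Rightarrow$(b), (c)$\Rightarrow$(a) and (b)$\Rightarrow$(c). Below, a \emph{matching} is a collection of entries $(i,j)$, $i\le j$, whose index sets $\{i,j\}$ are disjoint. Diagonal entries are allowed.

\subsection{Sufficiency at order $k$}\label{suff}
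Assume (c). Let $S$ attain the maximum in $\Delta_n(k)$, and take $Z$ from Lemma \ref{key}. On $\mathcal E(\delta_n)$, choose $T\subset S$ satisfying \eqref{trim} with $\delta=\delta_n$; otherwise let $T=S$. The matrix $Z_T/\sqrt k$ is semicircular, so $\|Z_T\|_2^2\ge k^2-o_P(k^2)$ by \eqref{lsc}. Since $z_{ij}\in\{0,x_{ij}\}$,
\[
\|X_T-Z_T\|_2^2=\|X_T\|_2^2-\|Z_T\|_2^2=o_P(k^2).
\]
Hence $X_T/\sqrt k$ is semicircular, and so is $X_S/\sqrt k$. This is (b).

\subsection{Larger orders and almost sure convergence}
Assume (c). We first show that (c) also holds for any sequence $m=m_n\in[k,n]$ in place of $k$. This is clear for (C1). For (C2) it follows by averaging over the $k$-subsets of an $m$-set.

For (C3), fix $\delta$ and put $K=16/\delta$. On $\mathcal E(\delta/8)$, for large $k$, the entries with $|x_{ij}|^2>Kk$ contain no matching of size $\lceil\delta k/4\rceil$. Indeed, such a matching lies in a $k$-set. At least $\delta k/8$ of its entries survive the trimming, and they contribute more than $2k^2$. A maximal matching of such entries therefore covers fewer than $\delta k/2$ indices.

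Let $\mathcal B$ be the event that $\mathcal E(\delta/8)$ occurs and some $m$-set $S_0$ has no subset satisfying \eqref{trim} with $m$ in place of $k$. On $\mathcal B$, delete the covered indices from $S_0$ to get a set $S_1$ on which $|x_{ij}|^2\le Kk$. Choose a maximal symmetric set $H\subset S_1\times S_1$ such that all row sums of $y_{ij}=|x_{ij}|^2I((i,j)\in H)$ are at most $2Km$. We claim that
\[
\sum_{i,j}y_{ij}>(1+\delta)m^2 .
\]
If at least $\delta m/2$ row sums exceed $Km$, the total exceeds $8m^2$. Otherwise, deleting those rows leaves a set $T$ with $|T|\ge(1-\delta)m$. By maximality $T\times T\subset H$, and the claim follows from the choice of $S_0$.

On $\mathcal B$, let $S$ be a uniformly random $k$-subset of $S_0$. Off $\mathcal B$, let $y=0$ and let $S$ be arbitrary. On $\mathcal B$, the conditional mean of $\sum_{i,j\in S}y_{ij}$ given $X$ is at least $(1+\delta)k(k-1)$. Given also that $i\in S$, the second moment of $\sum_{j\in S\setminus\{i\}}y_{ij}$ is at most
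\[
\frac km\sum_jy_{ij}^2+\Big(\frac km\sum_jy_{ij}\Big)^2\le6K^2k^2,
\]
and $y_{ii}\le Kk$. Lemma \ref{untrim} and Jensen's inequality now give $\P(\mathcal B)\to0$. This proves (C3) for $m$.

By Section \ref{suff}, $\Delta_n(m_n)\to0$ in probability for every such sequence. So for $\eps>0$ and large $n$, we have $\P(\Delta_n(m)\le\eps)\ge1/2$ for all $m\in[k,n]$.

Regard $X$ as a function of the independent vectors $(x_{ij})_{j\le i}$, $1\le i\le n$. Suppose an $m$-set $S$ witnesses $\Delta_n(m)\ge2\eps$. By the rank inequality, any configuration with $\Delta_n(m)\le\eps$ differs from the given one in at least $\eps m/2$ of the vectors indexed by $S$. Lemma \ref{tal}, with weights $m^{-1/2}$ on $S$, gives
\[
\P(\Delta_n(m)\ge2\eps)\le2e^{-\eps^2m/16}.
\]
The sum over $m\in[k,n]$ is at most $2ne^{-\eps^2k/16}$, which is summable by (C1). The Borel--Cantelli lemma proves (a).

\subsection{Necessity of (C1)}
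Assume (b) for the rest of this section. Suppose that $k\le C\log n$ along a subsequence. Take disjoint index sets $V_0,V_1,V_2$ of sizes $k,\lfloor n/3\rfloor,\lfloor n/3\rfloor$.

With probability tending to one, at least half of the entries in $V_1\times V_2$ have modulus at most $2$. Cover $\{|x|\le2\}$ by finitely many balls of radius $1/2$. One of these, with center $q$ say, contains a fixed positive fraction of the entries. By Lemma \ref{kst} there are $A\subset V_1$ and $B\subset V_2$ of size $t=\lfloor\gamma k\rfloor$ with $|x_{ij}-q|\le1/2$ on $A\times B$. Here $\gamma\in(0,1/2)$ is a constant, and $A,B,q$ depend only on the entries in $V_1\times V_2$.

Complete $A\cup B$ to a $k$-set $S$ with the first $k-2t$ elements of $V_0$. Let $Q$ equal $q$ on $A\times B$, $\bar q$ on $B\times A$, and $0$ elsewhere. Given the entries in $V_1\times V_2$, the mean of $\|X_S-Q\|_2^2$ is at most $k^2-\frac32t^2+Mk$. But $Q$ has rank at most two, so $(X_S-Q)/\sqrt k$ is semicircular. This contradicts \eqref{lsc}.

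\subsection{Necessity of (C2)}
Let $\varphi(t)=\max(-2,\min(2,t))$ and $A^\flat=\varphi(A)$. If $A$ is semicircular, then $\|A^\flat\|_2^2/k\to1$ in probability and in mean. Let $S$ be a $k$-set independent of $X$, and put $W=X_S/\sqrt k$. Since $\E\|W\|_2^2\le k+M$ and $t^2\ge\varphi(t)^2+(t-\varphi(t))^2$, we have
\begin{equation}\label{clip}
\E\|W-W^\flat\|_2^2=o(k).
\end{equation}

Take for $S$ the set that attains $\Lambda_n(\eta)$. The entries of $W^\flat$ have modulus at most $2$, so
\[
\sum_{i,j}|w_{ij}|^2I(|w_{ij}|>3)\le9\|W-W^\flat\|_2^2 .
\]
Let $\widehat W$ have zero diagonal, and let its other entries be the centered versions of $w_{ij}I(|w_{ij}|\le3)$. Then $\E\|W-\widehat W\|_2^2=o(k)$. Thus $\widehat W$ is semicircular, and the variances $s_{ij}=\E|\hat w_{ij}|^2\le1/k$ have sum $k-o(k)$.

We compare fourth moments, as in \cite{Chin}. Expand $\E\tr\widehat W^6$ over closed walks. A walk that uses some edge exactly once contributes zero, because quaternion multiplication is real multilinear. Any other walk with $p$ distinct edges has at most $p+1$ vertices and contributes $O(k^{-p})$. So $\E\tr\widehat W^6=O(k)$, and uniform integrability gives $\E\tr\widehat W^4=2k+o(k)$. On the other hand,
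\[
\E\tr\widehat W^4=\sum_{i,j}\E|\hat w_{ij}|^4+2\sum_i\sum_{j\ne l}s_{ij}s_{il}\ge\sum_{i,j}\E|\hat w_{ij}|^4+2k-o(k).
\]
Hence $\sum_{i,j}\E|\hat w_{ij}|^4=o(k)$. Now (C2) follows from
\[
|w|^2I(|w|>\eta)\le4|w-\hat w|^2+16\eta^{-2}|\hat w|^4 .
\]

\subsection{Necessity of (C3)}
Call a sequence of self-dual Hermitian matrices of order $k$ \emph{negligible} if its ESD tends in probability to the point mass at $0$. Equivalently, it is the sum of a matrix of rank $o_P(k)$ and one of norm $o_P(1)$. Sums of negligible matrices are negligible, and $A-A^\flat$ is negligible when $A$ is semicircular. For negligible $A$, uniform integrability gives
\begin{align}
\tr A^4=O_P(k)\quad&\Longrightarrow\quad\|A\|_2^2=o_P(k),\label{n1}\\
\|A\|_2^2=O_P(k),\ \ \|B\|\le4\quad&\Longrightarrow\quad\Re\tr AB=o_P(k).\label{n2}
\end{align}

For a $k$-set $S$, let $h(S)$ be the least $\delta\ge0$ for which some $T\subset S$ satisfies \eqref{trim}. Let $S=S(X)$ maximize $h$. We must show that $h(S)\to0$ in probability.

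Let $X'$ be an independent copy of $X$, and let $\eps=(\eps_{ij})$ be an independent, uniformly distributed symmetric array of signs. Form a matrix by taking entries from $X$ where $\eps_{ij}=1$ and from $X'$ elsewhere. It has the law of $X$. Put
\[
W=X_S/\sqrt k,\quad W'=X_S'/\sqrt k,\quad Y=W-W',\quad W^\eps=\tfrac12(W+W')+\tfrac12\,\eps\circ Y,
\]
where $\circ$ is the entrywise product. Since (b) is uniform over all $k$-sets, $W$, $W'$ and $W^\eps$ are semicircular.

Let $H\subset S\times S$ be symmetric and determined by $(X,X')$. Reversing $\eps$ on $H$ gives an array $\eps'$ that is again uniform and independent of $(X,X')$. Since $W^\eps-W^{\eps'}=\eps\circ Y\circ I_H$,
\begin{equation}\label{flip}
\eps\circ Y\circ I_H-B\ \text{ is negligible for some $B$ with }\|B\|\le4 .
\end{equation}

\medskip\noindent\textbf{Step 1: Choice of $T$.}
First let $H$ come from a maximal matching among the entries with $|Y_{ij}|>5$. Each covered index gives $\eps\circ Y\circ I_H$ an eigenvalue of modulus greater than $5$. By \eqref{flip}, only $o_P(k)$ indices are covered. On the set $S_1$ of uncovered indices, $|Y_{ij}|\le5$.

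Next let $H$ be a maximal symmetric subset of $S_1\times S_1$ such that every row of $N=\eps\circ Y\circ I_H$ has squared length at most $50$. Averaging over the signs gives $\E\tr N^4\le2\cdot50^2k$. By \eqref{flip} and \eqref{n1}, $\|N-B\|_2^2=o_P(k)$. The rows of $B$ have length at most $4$, so only $o_P(k)$ rows of $N$ are longer than $5$.

Delete these from $S_1$ to get $T$. Then $|T|=k-o_P(k)$, and $T\times T\subset H$ by maximality. Hence
\[
\tr(\eps\circ Y_T)^4\le\tr N^4=O_P(k).
\]

\medskip\noindent\textbf{Step 2: The sum of squares on $T$.}
We have $W^\eps-W^{-\eps}=\eps\circ Y$ and $W^\eps+W^{-\eps}=W+W'$. By \eqref{n1}, both
\[
\eps\circ Y_T-(W^\eps)^\flat+(W^{-\eps})^\flat\qquad\text{and}\qquad (W^\eps)^\flat+(W^{-\eps})^\flat-W^\flat-(W')^\flat
\]
have $\|\cdot\|_2$-norm $o_P(\sqrt k)$. Put $B_0=W^\flat-(W')^\flat$. Two applications of the parallelogram law give
\[
\|Y_T\|_2^2=4k-\|W^\flat+(W')^\flat\|_2^2+o_P(k)=\|B_0\|_2^2+o_P(k).
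\]
The matrix $Y_T-B_0$ is negligible. Expanding $\|B_0+(Y_T-B_0)\|_2^2$ and using \eqref{n2}, we get $\|Y_T-B_0\|_2^2=o_P(k)$.

Since $S$ is independent of $X'$, \eqref{clip} applies to $W'$. Restricting both estimates to $T$ yields $\|W_T-(W^\flat)_T\|_2^2=o_P(k)$. Thus $\|W_T\|_2^2\le k+o_P(k)$, and $h(S)\to0$ in probability. This completes the proof of Theorem \ref{th1}.\qed

\section{Proof of Theorem \ref{th2} and the corollaries}

By Theorem \ref{th1}, in proving Theorem \ref{th2} we may assume (C1) and (C2). It remains to compare (C3) with (D1) and (D2).

\subsection{Sufficiency}
Fix $\delta\in(0,1)$, and put $\lambda=16/\delta$ and $t=\lambda k^{-1}\log(en/k)$. By (D2), choose $\eta$ with $\eta^2\le\delta/4$ such that $e^{\lambda\eta^2}(1+B_n(\lambda,\eta))\le1+\delta/2$ for large $n$. Let $y_{ij}=|x_{ij}|^2I(|x_{ij}|\le\eta\sqrt k)$. Since $e^u-1\le ue^u$, every $k$-set $S$ satisfies
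\[
\log\E\exp\Big(t\sum_{i<j\in S}y_{ij}\Big)\le t\sum_{i<j\in S}\E y_{ij}e^{ty_{ij}}\le t\Big(1+\frac\delta2\Big)\frac{k^2}2 .
\]
Therefore
\[
\P\Big(\sum_{i\ne j\in S}y_{ij}>\Big(1+\frac{3\delta}4\Big)k^2\Big)\le e^{-t\delta k^2/8}=(en/k)^{-2k}.
\]
There are at most $(en/k)^k$ sets $S$, and the diagonal adds at most $\delta k^2/4$. So with probability at least $1-e^{-k}$, we have $\sum_{i,j\in S}y_{ij}\le(1+\delta)k^2$ for all $S$. By (D1), only $o_P(k)$ entries of $X$ exceed $\eta\sqrt k$ in modulus. Deleting their indices proves (C3).

\subsection{Necessity of (D1)}
Now assume identical distributions and (C3). Suppose that, for some $\eta$, the sum in (D1) is at least $ck$ along a subsequence. By (C2), \eqref{standing} and Chebyshev's inequality, $n/k\to\infty$ along it. Take disjoint sets $V_0,V_1,V_2$ of sizes $k,\lfloor n/3\rfloor,\lfloor n/3\rfloor$, and split $V_1$ into $k$ groups of size at least $n/(4k)$.

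For each group in turn, look for an entry of modulus greater than $\eta\sqrt k$ that either lies on the diagonal in that group or joins the group to an unused index of $V_2$. Keep one such entry if it exists. Each attempt examines new entries and succeeds with conditional probability at least $c'=1-e^{-c/8}$. Fix $0<\gamma<\min(c',\eta^2/4,1/2)$. With probability tending to one we obtain a matching of $\lfloor\gamma k\rfloor$ such entries. It covers at most $2\gamma k$ indices. Complete these to a $k$-set $S$ with the first elements of $V_0$.

Let $y_{ij}=y_{ji}=\eta^2k$ on the matching. Let $y_{ij}=|x_{ij}|^2I(|x_{ij}|\le\sqrt k)$ at off-diagonal positions that meet $V_0$, and let $y_{ij}=0$ elsewhere. If the search fails, put $y=0$. The entries that meet $V_0$ are independent of the search. So the row sums over $S$ have second moments $O(k^2)$, and
\[
\E\sum_{i,j\in S}y_{ij}\ge(1-4\gamma^2+\gamma\eta^2-o(1))k^2 .
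\]
This contradicts Lemma \ref{untrim}.

\subsection{Necessity of (D2)}
Suppose that (D2) fails. Since $B_n(\lambda,\eta)$ increases with $\eta$, there are $\lambda,c>0$, a subsequence, and $\eta_n\to0$ such that $B_n(\lambda,\eta_n)\ge c$ and $\Lambda_n(\eta_n)\to0$. Put $\rho=n/k$ and $y=|x_{12}|^2I(|x_{12}|\le\eta_n\sqrt k)$. Then $\E y\to1$. Also $\rho^{\lambda\eta_n^2}\ge1+c$, so $\rho\to\infty$.

Let $\gamma=\min(c,1,1/(4\lambda))$. By continuity, there is $t\in(0,\lambda k^{-1}\log\rho]$ with $\E ye^{ty}=\E y+\gamma$. By (C1), $t\to0$, and $1\le\E e^{ty}\le1+2t$. Let $Q$ be the law with density $e^{ty}/\E e^{ty}$ with respect to the law of $y$. Its mean is at most $\E y+\gamma$ and tends to $1+\gamma$. Its second moment is at most $2\eta_n^2k$.

For $0\le p<k$, let
\[
G_p=\Big\{u\in[0,\infty)^p:\ \sum_iu_i\le p\,\E y+2\gamma k\Big\}.
\]
By Chebyshev's inequality, $Q^{\otimes p}(G_p)\to1$ uniformly in $p$. By Jensen's inequality, the product density $g_p(u)=e^{t\sum u_i}/(\E e^{ty})^p$ is at most $e^{2\gamma tk}\le\sqrt\rho$ on $G_p$.

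Take $k$ disjoint groups of $\lfloor\rho\rfloor$ indices. We choose one index from each group by rejection sampling. Suppose that $v_1,\dots,v_p$ have been chosen. To each candidate $v$ in the next group attach the vector
\[
u=\big(|x_{v_iv}|^2I(|x_{v_iv}|\le\eta_n\sqrt k)\big)_{i\le p},
\]
and accept $v$ with probability $g_p(u)I(u\in G_p)/\sqrt\rho$. Let $v_{p+1}$ be the first accepted candidate, and let $(y_{v_iv_{p+1}})_{i\le p}$ be its vector. If none is accepted, take the first candidate and the zero vector.

Each candidate is accepted independently with probability $(1-o(1))/\sqrt\rho$. So, given the past, the new vector has the deterministic law
\[
\kappa_p\,Q^{\otimes p}(\,\cdot\mid G_p)+(1-\kappa_p)\delta_0,
\]
where $\kappa_p\to1$ uniformly in $p$. In particular, these vectors are independent. By Cauchy--Schwarz, the coordinate sum of the new vector has mean at least $p(1+\gamma)-o(k)$. This sum has second moment $O(k^2)$, and each coordinate has mean $O(1)$ and second moment $O(k)$.

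Let $S=\{v_1,\dots,v_k\}$, and extend $(y_{ij})$ symmetrically with zero diagonal. Each row consists of one of the vectors and one coordinate from each later vector. Its sum therefore has second moment $O(k^2)$. But $\E\sum_{i,j\in S}y_{ij}\ge(1+\gamma-o(1))k^2$, which contradicts Lemma \ref{untrim}. Theorem \ref{th2} is proved.\qed

\subsection{Proof of Corollary \ref{cor1}}
Clearly (3) implies (2). The diagonal contributes at most $M/n$ to the expression in (1), so (1) is (C2) with $k=n$. Hence (2) implies (1) by Theorem \ref{th1}.

Assume (1), and let $k=\lceil\gamma n\rceil$ with $\gamma\in(0,1)$ fixed. Then (C2) and (D1) follow from (1), while (C1) and (D2) hold because $n/k$ is bounded. So $\Delta_n(\lceil\gamma n\rceil)\to0$ in probability. This remains true for some sequence $\gamma_n\to0$ with $\gamma_nn\to\infty$. The implication (b)$\Rightarrow$(a) gives (3).\qed

\subsection{Proof of Corollary \ref{cor2}}
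In all three parts (C1) and (C2) hold, and (D1) is equivalent to
\begin{equation}\label{tail}
n^2\,\P(|\xi|>\eta\sqrt k)=o(k)\quad\text{for every }\eta>0 .
\end{equation}
In (1) and (2), $k$ takes every large integer value, and $n^2\sim k^{1+p/2}$ or $\log n\sim k^{\alpha/2}$ respectively. So \eqref{tail} is equivalent to the stated tail condition, and it remains to deduce (D2) from that condition.

In (1), choose $s\in(0,1]$ with $2+2s<p$. Since $e^u-1\le u^se^u$ for $u\ge0$,
\[
B_n(\lambda,\eta)\le(\lambda k^{-1}\log n)^s\,n^{\lambda\eta^2}\,\E|\xi|^{2+2s}.
\]
This tends to zero when $\eta$ is small.

In (2), we have $|\xi|^2k^{-1}\log n\le|\xi|^\alpha$ on $\{|\xi|\le\sqrt k\}$, and $|\xi|^2e^{\lambda|\xi|^\alpha}$ is integrable. Dominated convergence gives (D2).

In (3), suppose first that $\E e^{c|\xi|^2}<\infty$. Then Markov's inequality gives \eqref{tail}, and dominated convergence gives (D2). If there is no such $c$, there are integers $k_j\to\infty$ for which $p_j=\P(|\xi|>\sqrt{k_j})$ satisfies $\log(1/p_j)=o(k_j)$. Put $n_j=\lceil k_j/p_j\rceil$, and pass to a subsequence on which $n_j$ increases. Let $k=k_j$ when $n=n_j$, and $k=n$ otherwise. Then $\log n=o(k)$, but \eqref{tail} fails.\qed

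\section{Appendix}

We collect the standard facts used above. The first passes to quaternion matrices through the complex representation.

\begin{lemma}[{\cite[Theorem A.43 and Corollary A.41]{BS}}]\label{perturb}
For self-dual Hermitian $A$ and $B$ of order $m$,
\[
\sup_x|F^A(x)-F^B(x)|\le\frac{\operatorname{rank}(A-B)}m,\qquad d_L(F^A,F^B)^3\le\frac{\|A-B\|_2^2}m,
\]
where $d_L$ is the L\'evy distance.
\end{lemma}

The next lemma uses the fact that the relevant $2\times2$ Schur complement is scalar. This was the key observation of \cite{YBH}.

\begin{lemma}\label{schur}
Let $\Im z>0$ and let $A$ be self-dual Hermitian of order $k$ with zero diagonal. Let $A'$ be obtained by deleting one row and the corresponding column, and let $w$ be that column without its diagonal entry. Then
\[
|\tr(A-z)^{-1}-\tr(A'-z)^{-1}|\le1/\Im z .
\]
Suppose that $A'$ is fixed and that the $w_j$ are independent and centered with $\E|w_j|^2=1/k$. Then there is a number $c$, depending only on $A'$ and $z$, such that for all $\eta>0$,
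\[
\E|\tr(A-z)^{-1}-c|\le C_z(k^{-1/2}+\eta+\ell),\qquad \ell=\sum_j\E|w_j|^2I(|w_j|>\eta).
\]
\end{lemma}

\begin{proof}
For a real function $f$, the matrix $B=f(A')$ is self-dual Hermitian. So $w^*Bw$ is real, and it is represented by a scalar $2\times2$ block. By linearity the block is scalar for complex $f$ too, and we identify it with a complex number. With $G=(A'-z)^{-1}$, the Schur complement formula gives
\[
\tr(A-z)^{-1}-\tr G=-\frac{1+w^*G^2w}{z+w^*Gw}.
\]
The numerator has modulus at most $1+w^*GG^*w$, and the denominator has imaginary part $\Im z\,(1+w^*GG^*w)$. This proves the first bound.

For $B$ as above, the variables $\Re(\bar w_jB_{jl}w_l)$, $j<l$, are orthogonal in $L^2$. So the off-diagonal part of $w^*Bw$ has second moment at most $2\|B\|^2/k$. Splitting according to whether $|w_j|\le\eta$ gives
\[
\E\Big|\sum_jB_{jj}(|w_j|^2-1/k)\Big|\le\|B\|(\eta+2\ell).
\]
Apply these bounds to the real and imaginary parts of $(t-z)^{-1}$ and $(t-z)^{-2}$, and take
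\[
c=\tr G-\frac{1+k^{-1}\tr G^2}{z+k^{-1}\tr G}.
\]
Both denominators have modulus at least $\Im z$, so the second bound follows.
\end{proof}

\begin{lemma}\label{couple}
If $(\xi,\xi^\circ)$ is a maximal coupling of laws $\mu$ and $\nu$ on the quaternions, then
\[
\E|\xi^\circ|^2I(\xi^\circ\ne\xi)\le2\Big(\int|x|^4d\nu\Big)^{1/2}\KL(\mu\|\nu)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $f$ and $g$ be densities of $\mu$ and $\nu$ with respect to a common measure. The left side equals $\int|x|^2(g-f)_+$, and $(g-f)_+\le2\sqrt g\,|\sqrt g-\sqrt f|$. Use Cauchy--Schwarz and the inequality $\int(\sqrt f-\sqrt g)^2\le\KL(\mu\|\nu)$.
\end{proof}

\begin{lemma}[{\cite[Theorem 4.1.1]{T}}]\label{tal}
For an event $A$ in a finite product of probability spaces, let
\[
d(x,A)=\sup_{\alpha_i\ge0,\ \sum\alpha_i^2\le1}\ \inf_{y\in A}\ \sum_i\alpha_iI(x_i\ne y_i).
\]
Then $\P(A)\,\P(d(\cdot,A)\ge t)\le e^{-t^2/4}$ for all $t\ge0$.
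\end{lemma}

\begin{lemma}[\cite{KST}]\label{kst}
For each $c_0>0$ there is $c>0$ with the following property. For large $m$, every bipartite graph with $m$ vertices on each side and at least $c_0m^2$ edges contains a complete bipartite graph with $\lfloor c\log m\rfloor$ vertices on each side.
\end{lemma}

\end{document}
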